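\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^{n}}
\newcommand{\Rnp}{\mathbb{R}_{+}^{n}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\Der}{\operatorname{Der}}
\newcommand{\LL}{\operatorname{LL}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{\bf Isomorphisms and face lattices\\ of spectral polyhedral cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A permutation invariant proper polyhedral cone $Q$ in $\Rn$ and a Euclidean Jordan algebra $V$ of rank $n$ give rise to the spectral cone $\lambda^{-1}(Q)$. We ask what this cone remembers of $Q$ and $V$. For $n\ge4$, we show that two such cones are linearly isomorphic if and only if the two polyhedral cones are isomorphic and the symmetric cones of the two algebras are isomorphic. The same statement holds with isomorphism of face lattices in place of linear isomorphism. Both statements fail for $n=3$, and without polyhedrality the first fails for every $n\ge3$. We also find the possible automorphism groups of the face lattice of $Q$, with exceptions of types $H_4$, $E_7$ and $E_8$. When $V$ is simple, the face lattice of $\lambda^{-1}(Q)$ has, up to index two, the same automorphism group as that of the symmetric cone.
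\end{abstract}

\section{Introduction}

Many cones used in optimization are described by conditions on eigenvalues. Let $V$ be a Euclidean Jordan algebra of rank $n$, with unit $e$, symmetric cone $V_+$ and eigenvalue map $\lambda:V\to\Rn$. Let $Q$ be a proper cone in $\Rn$ that is invariant under the group $\Sigma_n$ of permutation matrices. Then $K=\lambda^{-1}(Q)$ is called a {\it spectral cone} \cite{jg-spectral}. Polyhedral cones $Q$ already give $V_+$ itself, as well as the cones defined by bounds on partial sums of eigenvalues or on the condition number.

One invariant of a proper cone $K$ is its {\it Lyapunov rank} $\beta(K)$. This is the dimension of the space $\LL(K)$ of linear maps $L$ such that
\[ x\in K,\ s\in K^*,\ \ip{x}{s}=0\ \Longrightarrow\ \ip{Lx}{s}=0. \]
The space $\LL(K)$ is the Lie algebra of the automorphism group of $K$ \cite{gowda-tao}. In their study of this invariant, Jeong and Gowda \cite{jg} proved the following for a permutation invariant proper polyhedral cone $Q$. Here $E$ is the matrix of ones.
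\begin{itemize}
\item[(1)] Either $Q$ is irreducible and $\beta(Q)=1$, or $Q$ is isomorphic to $\Rnp$.
\item[(2)] In the second case, $Q=A(\Rnp)$ for some $A=(a-b)I+bE$.
\item[(3)] Consequently, in that case $\lambda^{-1}(Q)$ is isomorphic to $V_+=\lambda^{-1}(\Rnp)$.
\end{itemize}
In Item (3), an isomorphism between two cones in $\Rn$ leads to an isomorphism between their spectral cones. There is no formal reason for this: the definition of $\lambda^{-1}(Q)$ uses the action of $\Sigma_n$, which an isomorphism need not respect. So we ask:
\begin{center}
{\it Does $\lambda^{-1}(Q)$ depend on $Q$ only through its isomorphism class?\\ Conversely, does it determine $Q$ and $V$?}
\end{center}

In this paper, we answer both questions affirmatively for all polyhedral $Q$ and all algebras of rank $n\ge4$, simple or not. With $K=\lambda^{-1}(Q)\subseteq V$ and $K'=\lambda^{-1}(Q')\subseteq V'$, we prove that
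\begin{equation}\label{main}
K\cong K'\quad\Longleftrightarrow\quad Q\cong Q'\ \text{ and }\ V_+\cong V'_+ .
\end{equation}
This holds when $\cong$ means linear isomorphism (Theorem \ref{linear spectral}), and also when it means isomorphism of face lattices (Theorem \ref{lattice spectral}). In the second version, the lattices are abstract partially ordered sets, and no continuity or orthogonality is assumed. Behind both versions is the fact that a polyhedral cone, and even its face lattice, can be made permutation invariant in essentially one way (Section 3). For simple $V$, we also find all the linear and all the lattice automorphisms of $K$. Section 6 shows that the hypotheses in (\ref{main}) are needed.

The closest earlier results that we know are the following. Overgroups of $\Sigma_n$ in the orthogonal group were studied by Li and Whitney \cite{li-whitney}, and Theorem \ref{linear Q}(b) is a statement of that kind. Section 4 uses the group method of linear preserver theory \cite{li-pierce}. Ito and Louren\c{c}o \cite{ito-lourenco} determined the automorphisms of a particular family of spectral cones, the derivative relaxations of the orthant and the semidefinite cone. Orbits of faces of a spectral convex set are known to correspond to orbits of faces of the underlying set in $\Rn$ \cite{lewis,bgh,sanyal-saunderson,kobert-scheiderer}, and Lemma \ref{faces} is a form of this correspondence. Those results describe the faces when $Q$ and $V$ are given, whereas we recover $Q$ and $V$ from the faces. When $V$ is simple and the extreme rays of $Q$ form one orbit, the face lattice of $K$ is a shadow geometry in the sense of Tits \cite{tits}. The model for Corollary \ref{chow} is Chow's theorem on Grassmannians \cite{chow}.

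\section{Preliminaries}

A {\it proper cone} is a closed, pointed, convex cone with nonempty interior. Two cones are {\it isomorphic} if a linear bijection maps one onto the other. We write $\F(K)$ for the lattice of faces of $K$. A {\it flag} of $K$ is a maximal chain of faces different from $\{0\}$ and $K$.

Let $Q$ be a proper polyhedral cone in $\Rn$. For a flag $\phi=(F_1\subset\dots\subset F_{n-1})$ and $1\le m<n$, exactly one other flag $\phi^m$ differs from $\phi$ only in position $m$. We call $\phi$ and $\phi^m$ {\it adjacent}. The resulting graph is connected, and so is the set of flags through any given face. Hence isomorphisms $\F(Q)\to\F(Q')$ correspond to bijections of flags that commute with all the maps $\phi\mapsto\phi^m$. In particular, an automorphism that fixes a flag is the identity. See \cite{mcmullen-schulte}, Chapter 2.

If $Q$ is a permutation invariant proper cone, averaging shows that $\one=(1,\dots,1)^T$ or its negative is an interior point. Replacing $Q$ by $-Q$ affects none of our results, so {\it we assume that $\one$ is interior to $Q$}, and hence to $Q^*$. We write $t_{ij}$ for the transposition of $i$ and $j$, and put $s_i=t_{i,i+1}$.

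Let $\mathcal A_n$ be the group of invertible matrices $(a-b)I+bE$. These are exactly the invertible matrices that commute with $\Sigma_n$. We call a product $A\sigma$ with $A\in\mathcal A_n$ and $\sigma\in\Sigma_n$ {\it isotone}; such maps preserve majorization \cite{ando}. An automorphism of $\Sigma_n$ that preserves the transpositions is inner, and the transpositions are the $\sigma$ with $\operatorname{rank}(\sigma-I)=1$. Therefore
\begin{equation}\label{normalizer}
B\Sigma_nB^{-1}=\Sigma_n\quad\Longleftrightarrow\quad B\text{ is isotone}.
\end{equation}

We recall two results on reflection groups. The first is read off from the classification of reflection subgroups up to conjugacy.

\begin{proposition}[\cite{dpr}]\label{coxeter}
Let $n\ge4$, and let $W$ be a finite real reflection group of rank $n-1$ with a reflection subgroup of type $A_{n-1}$. Then $W$ has type $A_{n-1}$, $B_3$, $H_4$, $E_7$ or $E_8$, and all its reflection subgroups of type $A_{n-1}$ are conjugate in $W$. In the first two cases there is only one such subgroup.
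\end{proposition}

\begin{proposition}[\cite{bourbaki}, Chapter IV, \S1.7, Proposition 6]\label{criterion}
Let a group $W$ be generated by a set $S$ of involutions. Suppose that subsets $P_s\subseteq W$, $s\in S$, satisfy $1\in P_s$, $P_s\cap sP_s=\emptyset$, and
\[ w\in P_s,\ s'\in S,\ ws'\notin P_s\ \Longrightarrow\ sw=ws'. \]
Then $(W,S)$ is a Coxeter system, and $P_s=\{w:\ell(sw)>\ell(w)\}$, where $\ell$ is the length function.
\end{proposition}

Now let $V=V_1\oplus\dots\oplus V_k$ be a Euclidean Jordan algebra with the trace inner product, where $V_j$ is simple of rank $n_j$. Divide $\{1,\dots,n\}$ into consecutive {\it blocks} of sizes $n_1,\dots,n_k$. By a {\it frame} we mean an ordered Jordan frame $f=(f_1,\dots,f_n)$ with $f_i\in V_j$ for $i$ in the $j$th block. Every Jordan frame can be ordered in this way. For $u\in\Rn$, put $f(u)=\sum u_if_i$. Elements of the same space $f(\Rn)$ are said to {\it share a frame}. Let $G$ be the identity component of $\Aut(V)$; its Lie algebra is the space $\Der(V)$ of derivations. We use the following standard facts. See \cite{faraut-koranyi} for (J1)--(J4).
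\begin{itemize}
\item[(J1)] A simple algebra is determined by its rank and dimension. The cones $V_+$ and $V'_+$ are isomorphic if and only if the algebras are.
\item[(J2)] $G$ is the product of the corresponding groups $G_j$ of the $V_j$, and is transitive on frames. For $n_j\ge2$, $G_j$ acts irreducibly on the trace zero part $V_j^0$ of $V_j$. If $x\in f(\Rn)$, then $f(\Rn)\subseteq(\Der(V)x)^\perp$, with equality when $x$ has distinct eigenvalues.
\item[(J3)] If any two members of a finite set share a frame (that is, operator commute), then all of them do. A linear bijection that preserves eigenvalues is an algebra isomorphism, as one sees by polarizing $\tr(x^2)$ and $\tr(x^3)$.
\item[(J4)] $\F(V_+)$ is the lattice of idempotents of $V$. Its directly indecomposable factors are the idempotent lattices $\mathcal P_j$ of the $V_j$. Each $\mathcal P_j$ is the self-dual lattice of subspaces of a projective space of dimension $n_j-1$. For $n_j\ge3$, this space is over the reals, complex numbers, quaternions or octonions, and determines $V_j$. For $n_j=2$, it is a line with continuum many points.
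\item[(J5)] $K=\lambda^{-1}(Q)$ is a proper cone with dual $\lambda^{-1}(Q^*)$ \cite{jg-spectral}. Orthogonal elements $x\in K$ and $s\in K^*$ share a frame. Indeed, $0=\ip{x}{-s}\le\ip{\lambda(x)}{\lambda(-s)}\le0$, and equality in the first inequality forces a common frame \cite{baes}.
\end{itemize}
For $A=(a-b)I+bE\in\mathcal A_n$, let $L_A(x)=(a-b)x+b\tr(x)e$, as in \cite{jg}. Then $L_A(f(u))=f(Au)$, so $L_A$ is invertible and
\begin{equation}\label{lift}
L_A(\lambda^{-1}(Q))=\lambda^{-1}(A(Q)).
\end{equation}

\section{A characterization of isomorphic permutation invariant polyhedral cones}

In this section, $Q$ and $Q'$ are permutation invariant proper polyhedral cones in $\Rn$, with $n\ge3$. We first extend Item (2) of the Introduction from the orthant to every such cone.

\begin{theorem}\label{linear Q}
Let $n\ge4$, and suppose that $B(Q)=Q'$ for an invertible matrix $B$. Then
\begin{itemize}
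\item[(a)] $Q'=A(Q)$ for some $A\in\mathcal A_n$;
\item[(b)] if $Q$ is irreducible and $n\notin\{5,8,9\}$, then $B$ itself is isotone.
\end{itemize}
\end{theorem}

\begin{proof}
If $Q$ is reducible, then (a) follows by applying Item (2) to both cones. So let $\beta(Q)=1$. An automorphism of $Q$ that fixes every extreme ray belongs to $\LL(Q)$, and is therefore scalar. Hence the automorphisms of determinant $\pm1$ form a finite group. This group contains the group $W$ generated by $\Sigma_n$ and $\Sigma'=B^{-1}\Sigma_nB$.

With respect to an invariant inner product, $W$ is a reflection group. It fixes an interior point of $Q$, so its rank is $n-1$. By Proposition \ref{coxeter}, $\Sigma'=w\Sigma_nw^{-1}$ for some $w\in W$, and we can take $w=I$ unless $n\in\{5,8,9\}$. By (\ref{normalizer}), $Bw=A\sigma$ is isotone, and $Q'=Bw(Q)=A(Q)$.
\end{proof}

For the combinatorial version, we need some notation. For a face $F$ of $Q$, let $p(F)$ be the sum of its extreme vectors, each scaled to have coordinate sum one. Let $p^*(F)$ be the corresponding sum for the face $Q^*\cap F^\perp$ of $Q^*$. Then $p(F)$ is in the relative interior of $F$, and $F=Q\cap p^*(F)^\perp$. Both $p$ and $p^*$ are injective and commute with permutations. For a flag $\phi$, put $p(\phi)=\sum_{F\in\phi}p(F)$.

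\begin{lemma}\label{centers}
Let $i\ne j$.
\begin{itemize}
\item[(a)] $p(F)_i=p(F)_j\iff t_{ij}F=F\iff p^*(F)_i=p^*(F)_j$.
\item[(b)] Along a chain of faces, $p(F)_i-p(F)_j$ does not take both signs.
\item[(c)] For every flag $\phi$, the entries of $p(\phi)$ are distinct.
\item[(d)] If $p(\phi)_i>p(\phi)_j$ and $p(\phi^m)_i<p(\phi^m)_j$, then $\phi^m=t_{ij}\phi$.
\end{itemize}
\end{lemma}

\begin{proof}
Item (a) is immediate. If $u\in Q$ and $s\in Q^*$ are orthogonal, then
\[ (u_i-u_j)(s_i-s_j)=-\ip{t_{ij}u}{s}\le0. \]
So $p(F)_i>p(F)_j$ implies $p^*(F)_i<p^*(F)_j$, by (a), and then $u_i\ge u_j$ for all $u\in F$. This gives (b).

The vectors $p(F)$, $F\in\phi$, span the hyperplane of a facet. That hyperplane does not contain $\one$, so it is not $\{u_i=u_j\}$. With (b), this gives (c).

In (d), the common faces of $\phi$ and $\phi^m$ are fixed by $t_{ij}$, by (a) and (b). Since $t_{ij}\phi\ne\phi$, we get $t_{ij}\phi=\phi^m$.
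\end{proof}

Call an automorphism $r$ of $\F(Q)$ a {\it lattice reflection} if the flags can be divided into two {\it halves}, interchanged by $r$, so that any two adjacent flags in different halves are interchanged by $r$. Since the flag graph is connected, $r$ determines its halves. Also $r^2$ fixes a flag, so $r^2=1$. By Lemma \ref{centers}, $\Sigma_n$ acts faithfully on $\F(Q)$, and $t_{ij}$ is a lattice reflection whose halves are given by the sign of $p(\phi)_i-p(\phi)_j$.

An isomorphism $\alpha:\F(Q)\to\F(Q')$ is {\it equivariant} if it commutes with $\Sigma_n$. It then either preserves the sign of $p(\phi)_i-p(\phi)_j$ for all $\phi$, or reverses it for all $\phi$. The alternative is the same for all pairs $(i,j)$, because $\Sigma_n$ is transitive on them. In the first case we call $\alpha$ {\it direct}. A direct $\alpha$ also preserves the sign, zero included, of each $p(F)_i-p(F)_j$. The matrix $A_0=\frac2nE-I$ induces an equivariant isomorphism $\F(Q)\to\F(A_0(Q))$ that is not direct.

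\begin{lemma}\label{direct}
A direct automorphism of $\F(Q)$ is the identity. Hence the group $C(Q)$ of equivariant automorphisms of $\F(Q)$ has order at most two.
\end{lemma}

\begin{proof}
Project the boundary of $Q$ along $\one$ onto $\one^\perp$. The chains of nontrivial faces, with vertices given by the vectors $p(F)$, then triangulate the unit sphere of $\one^\perp$. The hyperplanes $u_i=u_j$ cut this sphere into spherical simplices, which we call cells. By Lemma \ref{centers}(b), every closed cell is a subcomplex of the triangulation.

A direct automorphism maps each cell to itself, so it fixes the cells of dimension zero. Suppose that it fixes the boundary of a cell pointwise. Then it fixes every top-dimensional simplex of that cell which has a facet on the boundary. Passing from simplex to adjacent simplex, we see that it fixes the whole cell. Induction on dimension completes the proof.
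\end{proof}

\begin{theorem}\label{lattice Q}
Let $n\ge4$.
\begin{itemize}
\item[(a)] If $\F(Q)$ and $\F(Q')$ are isomorphic, then there is an equivariant isomorphism between them.
\item[(b)] The group $\Aut\F(Q)$ is $\Sigma_n$ or $\Sigma_n\times\mathbb Z_2$, except that for $n=5,8,9$ it may be the Coxeter group of type $H_4,E_7,E_8$, respectively.
\end{itemize}
\end{theorem}

\begin{proof}
Let $R$ be the set of all lattice reflections of $\F(Q)$, and let $W$ be the finite group that they generate. The first step adapts the classical argument for groups generated by separating reflections; see \cite{bourbaki,davis}.

\smallskip\noindent{\it Claim 1: $W$ acts faithfully on a Euclidean space $U$, spanned by roots, as a reflection group whose set of reflections is $R$. There is a $W$-equivariant map $\eta$ from flags to $U$ that sends the two halves of each $r\in R$ into the two open half-spaces bounded by its mirror.}

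Delete from the flag graph every edge $\{\phi,r\phi\}$ with $r\in R$. The group $W$ permutes the components of what remains, and each component lies in one half of each $r\in R$. Fix a component $X$. Let $S$ consist of those $r\in R$ for which $r\phi$ is adjacent to $\phi$ for some $\phi\in X$.

The set $\langle S\rangle X$ is closed under adjacency, so it contains all flags. Every $r\in R$ interchanges some two adjacent flags, and is therefore conjugate under $\langle S\rangle$ to an element of $S$. Thus $S$ generates $W$.

Let $P_s$ be the set of $w\in W$ such that $wX$ and $X$ lie in the same half of $s$. Clearly $1\in P_s$ and $P_s\cap sP_s=\emptyset$. For $s'\in S$, the components $wX$ and $ws'X$ contain adjacent flags that are interchanged by $ws'w^{-1}$. If $w\in P_s$ and $ws'\notin P_s$, these flags are also interchanged by $s$, so $s=ws'w^{-1}$. Hence Proposition \ref{criterion} applies.

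Let $U$ be the geometric representation of $(W,S)$, and let $\rho$ be a point of its open fundamental chamber. Then $w\in P_s$ exactly when $w\rho$ and $\rho$ are on the same side of the mirror of $s$. In particular, $wX=X$ only for $w=1$. Define $\eta(\phi)=w\rho$ for $\phi\in wX$. This map has the required property for $r\in S$, and by conjugation for all $r\in R$.

\smallskip\noindent{\it Claim 2: $\dim U=n-1$.}

The orders of the products $s_is_j$ show that unit roots of $s_1,\dots,s_{n-1}$ in $U$, with suitable signs, have the Gram matrix of type $A_{n-1}$. So they are linearly independent, and $\Sigma_n$ is a reflection subgroup of that type. Suppose that some $r\in R$ has a root outside their span, and put $w=s_1\cdots s_{n-1}r$.

Consider the triangulated sphere $S^{n-2}$ from Lemma \ref{direct}. A lattice reflection interchanges two adjacent top-dimensional simplices and fixes their common facet pointwise, so it has degree $-1$. Hence $w$ has degree $(-1)^n$. A self-map of $S^{n-2}$ without fixed points has degree $(-1)^{n-1}$. Thus $w$ has a fixed point. It therefore fixes a chain, and so a face $F\ne\{0\},Q$.

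The vector $y=\sum_{\phi\ni F}\eta(\phi)$ is then fixed by $w$. A vector fixed by a product of reflections with linearly independent roots is fixed by each factor. So $s_iy=y$ for all $i$. If $s_iF\ne F$, then by Lemma \ref{centers} all flags through $F$ lie in one half of $s_i$, and $y$ is off the mirror of $s_i$. Hence $F$ is permutation invariant. But then $F$ contains the interior point $\one$, a contradiction. This proves the claim.

\smallskip
Now let $\theta:\F(Q)\to\F(Q')$ be an isomorphism. The maps $\theta^{-1}s_i\theta$ belong to $R$. As above, they generate a reflection subgroup of type $A_{n-1}$, whose reflections are the maps $\theta^{-1}t_{ij}\theta$. By Proposition \ref{coxeter}, this subgroup is $w\Sigma_nw^{-1}$ for some $w\in W$. Conjugation by $\theta w$ is then an automorphism of $\Sigma_n$ that preserves transpositions, so it is inner. Hence $\theta w\sigma$ is equivariant for some $\sigma\in\Sigma_n$. This proves (a).

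Taking $Q'=Q$, we get $\Aut\F(Q)=C(Q)\,W$. If $W=\Sigma_n$, this is $\Sigma_n\times C(Q)$. Otherwise $W$ has type $B_3$, $H_4$, $E_7$ or $E_8$. Its center then has order two, and equals $C(Q)$ by Lemma \ref{direct}. So $\Aut\F(Q)=W$. As the group of type $B_3$ is $\Sigma_4\times\mathbb Z_2$, (b) follows.
\end{proof}

\noindent{\bf Remarks.} The three exceptions do occur. For $n=5,8,9$, realize the group $W$ of type $H_4$, $E_7$, $E_8$ on $\one^\perp$ so that it contains $\Sigma_n$, and take $Q=\cone(\one+Wv)$ with $0\ne v\in\one^\perp$. This cone is irreducible. Since $\Sigma_n$ is not normal in $W$, the cone also has linear automorphisms that are not isotone.

\section{Isomorphisms of spectral cones}

From now on, $V$ and $V'$ have ranks $n$ and $n'$, and we write $K=\lambda^{-1}(Q)\subseteq V$ and $K'=\lambda^{-1}(Q')\subseteq V'$. In the next two results, $Q$ and $Q'$ are permutation invariant proper cones that need not be polyhedral.

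\begin{lemma}\label{lyapunov}
If $\beta(Q)=1$, then $\LL(K)=\R I\oplus\Der(V)$. If also $\dim V>1$, then $K$ is not homogeneous.
\end{lemma}

\begin{proof}
The inclusion $\supseteq$ holds because $G$ preserves $K$. Let $L\in\LL(K)$. For any frame $f$, the isometry $u\mapsto f(u)$ maps $Q$ into $K$ and $Q^*$ into $K^*$. So the matrix $[\ip{Lf_j}{f_i}]$ belongs to $\LL(Q)$, and equals $cI$ for some $c$. As $nc=\ip{Le}{e}$, the number $c$ does not depend on $f$.

Put $M=L-cI$. Then $\ip{Mx}{x^m}=0$ for all $x\in V$ and $m\ge0$. Hence $\exp(tM)$ preserves the traces of all powers, and thus the eigenvalues. By (J3), $M\in\Der(V)$. Finally, $\LL(K)e=\R e$, so the orbit of the interior point $e$ is one-dimensional.
\end{proof}

In particular, an irreducible polyhedral $Q$ with $n>1$ never gives a cone isomorphic to $V_+$. Whether this could happen was asked in \cite{jg}.

\begin{proposition}\label{restriction}
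Suppose that $\beta(Q)=\beta(Q')=1$, and that $T(K)=K'$ for a linear bijection $T:V\to V'$.
\begin{itemize}
\item[(a)] The algebras $V$ and $V'$ are isomorphic. There are frames $f,f'$ and an invertible matrix $B$ such that $T(f(u))=f'(Bu)$ for all $u$, and $B(Q)=Q'$.
\item[(b)] If $V$ is simple, then $B$ is isotone.
\item[(c)] If $B=A\sigma$ is isotone, then $T=L_AJ$ for an algebra isomorphism $J:V\to V'$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) By Lemma \ref{lyapunov}, $\Der(V)$ is the trace zero part of $\LL(K)$. Hence $T\Der(V)T^{-1}=\Der(V')$, and $TGT^{-1}=G'$. Write
\[ V=Z\oplus\bigoplus_{n_j\ge2}V_j^0, \]
where $Z$ is spanned by the units of the $V_j$. Here $Z$ is the fixed space of $G$. The $V_j^0$ are irreducible and pairwise inequivalent, since $G_j$ acts nontrivially only on $V_j^0$. So $T(Z)=Z'$ and, after renumbering, $T(V_j^0)=(V'_j)^0$.

The least codimension of an orbit in $V_j^0$ is $n_j-1$. Thus $V_j$ and $V'_j$ have the same rank and dimension, and are isomorphic. Since $\dim Z=\dim Z'$, the numbers of summands of rank one also agree. Hence $V$ and $V'$ are isomorphic.

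An irreducible real representation has only one invariant inner product, up to scale. So $T$ is a multiple of an isometry on each $V_j^0$. Take $x\in f(\Rn)$ with distinct eigenvalues. The space $\Der(V)x$ is the sum of its intersections with the $V_j^0$, and $T$ maps it onto $\Der(V')Tx$. It follows that
\[ T(f(\Rn))=T\big((\Der(V)x)^\perp\big)=(\Der(V')Tx)^\perp\supseteq f'(\Rn), \]
where $f'$ is a frame of $Tx$. By dimension, equality holds. This defines $B$, and $T(K)=K'$ gives $B(Q)=Q'$.

(b) When $V$ is simple, the $G$-orbit of $f(u)$ meets $f(\Rn)$ in $f(\Sigma_nu)$. So $B\Sigma_nu=\Sigma_nBu$ for every $u$. For fixed $\sigma$, the finitely many subspaces $\ker(B\sigma-\sigma'B)$, $\sigma'\in\Sigma_n$, therefore cover $\Rn$, and one of them is $\Rn$. Now apply (\ref{normalizer}).

(c) Put $J=L_A^{-1}T$. As $L_A$ commutes with $G'$, we have $JGJ^{-1}=G'$. Any $x\in V$ has the form $\gamma f(u)$ with $\gamma\in G$, and then $Jx=\gamma'f'(\sigma u)$ with $\gamma'\in G'$. So $J$ preserves eigenvalues, and (J3) applies.
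\end{proof}

\begin{theorem}\label{linear spectral}
Let $Q$ and $Q'$ be permutation invariant proper polyhedral cones, with $n\ge4$. The following are equivalent:
\begin{itemize}
\item[(a)] $K$ and $K'$ are isomorphic.
\item[(b)] $Q$ and $Q'$ are isomorphic, and so are $V_+$ and $V'_+$.
\item[(c)] $K'=L_AJ(K)$ for some $A\in\mathcal A_n$ and some algebra isomorphism $J:V\to V'$.
\end{itemize}
If $Q$ is irreducible, and either $V$ is simple or $n\notin\{5,8,9\}$, then every isomorphism of $K$ onto $K'$ has the form $L_AJ$.
\end{theorem}

\begin{proof}
Assume (a). By Items (1) and (3) and Lemma \ref{lyapunov}, $K$ is homogeneous exactly when $Q$ is reducible. So $Q$ and $Q'$ are both reducible or both irreducible. In the first case, $V_+$ and $V'_+$ are isomorphic by Item (3). Then $n=n'$, and both polyhedral cones are isomorphic to $\Rnp$. In the second case, (b) follows from Proposition \ref{restriction}(a).

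Theorem \ref{linear Q}(a), together with (J1) and (\ref{lift}), shows that (b) implies (c). Clearly (c) implies (a). The last statement follows from Proposition \ref{restriction} and Theorem \ref{linear Q}(b).
\end{proof}

\section{Face lattices of spectral cones}

In this section, $Q$ and $Q'$ are polyhedral and $n\ge3$. For a face $F$ of $Q$ and a frame $f$, let $[F,f]$ be the smallest face of $K$ containing $f(p(F))$. It is also the smallest face containing $f(F)$.

\begin{lemma}\label{faces}
\begin{itemize}
\item[(a)] Every face of $K$ has the form $[F,f]$.
\item[(b)] $[F,f]\subseteq[F',f]$ if and only if $F\subseteq F'$.
\item[(c)] $[F,f]=[F',f']$ if and only if $f(p(F))=f'(p(F'))$.
\item[(d)] The faces in any chain can all be written with the same frame.
\end{itemize}
\end{lemma}

\begin{proof}
Given a face of $K$, choose a relative interior point $f(u)$. Let $F$ be the face of $Q$ that has $u$ in its relative interior. Then $f(u)$ and $f(p(F))$ generate the same face of $K$. This proves (a).

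Let $x$ belong to the face $K\cap f(p^*(F))^\perp$. By (J5), $x$ shares a frame $g$ with $f(p^*(F))$. We can reorder $g$ within blocks so that $g(p^*(F))=f(p^*(F))$. By Lemma \ref{centers}(a), $p(F)$ and $p^*(F)$ have the same pairs of equal entries. Therefore
\begin{equation}\label{common}
x\in g(F)\quad\text{and}\quad g(p(F))=f(p(F)).
\end{equation}
In particular, $x\in[F,g]=[F,f]$. Thus $[F,f]=K\cap f(p^*(F))^\perp$. So $f(u)\in[F,f]$ exactly when $u\in F$, which gives (b).

Suppose that $[F,f]=[F',f']$, and apply (\ref{common}) to $x=f'(p(F'))$. The coordinates of $x$ in the frame $g$ are a permutation of $p(F')$, so $x=g(p(F''))$ for a face $F''$. Then $[F'',g]=[F,g]$, and $F''=F$ by (b). Hence $x=f(p(F))$. The converse in (c) holds by definition.

By (c), every face $[F,f]$ has a well-defined {\it center} $f(p(F))$. By (\ref{common}), the center shares a frame with each point of the face. By (J3), the centers of the faces in a chain all lie in one space $g(\Rn)$. Their coordinate vectors are again of the form $p(F)$, and (d) follows.
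\end{proof}

Consequently, the flags of $K$ are the chains $[\phi,f]=\{[F,f]:F\in\phi\}$, where $\phi$ is a flag of $Q$. Each has $n-1$ members, so $\F(K)$ determines $n$. A {\it panel} is the set of all flags of $K$ that agree with a given flag outside a given position $m$.

Let $N$ be the set of indices $i$ such that $i$ and $i+1$ are in the same block. Let $\Sigma_V$ be the group generated by the $s_i$, $i\in N$. For $i\in N$, write $f\sim_ig$ if the frames $f$ and $g$ agree outside positions $i$ and $i+1$. Taking partial sums within blocks identifies frames with $k$-tuples of maximal chains in $\mathcal P_1,\dots,\mathcal P_k$. Then $f\sim_ig$ says that only the $i$th partial sum may differ. Each class of $\sim_i$ is infinite, and these relations together connect all frames.

Let $\D$ be the set of flags $\phi$ of $Q$ for which $p(\phi)$ decreases on each block. By Lemma \ref{centers}(c), $\D$ contains exactly one flag from each $\Sigma_V$-orbit.

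\begin{lemma}\label{panels}
Every flag of $K$ can be written uniquely as $[\phi,f]$ with $\phi\in\D$. For its panel in position $m$, exactly one of the following holds:
\begin{itemize}
\item[(i)] $\phi^m\in\D$, and the panel consists of $[\phi,f]$ and $[\phi^m,f]$;
\item[(ii)] $\phi^m=s_i\phi$ for a unique $i\in N$, and the panel is $\{[\phi,g]:g\sim_if\}$.
\end{itemize}
Moreover, $\D$ is connected, and every $i\in N$ occurs in (ii) for some $\phi$ and $m$.
\end{lemma}

\begin{proof}
Reordering $f$ within blocks, we can arrange that $\phi\in\D$. The sum of the centers of the flag is $f(p(\phi))$, which has distinct eigenvalues. So the flag determines $f$, and then $\phi$.

If $\phi^m\notin\D$, then $\phi^m=s_i\phi$ for some $i\in N$ by Lemma \ref{centers}(d). This $i$ is unique because $\Sigma_n$ acts freely on flags. Write $\phi=(F_l)$ and $q=\sum_{l\ne m}p(F_l)$. By Lemma \ref{centers}, every $p(F_l)$ is weakly decreasing on blocks, and for $i\in N$,
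\[ q_i=q_{i+1}\iff s_iF_l=F_l\ \text{ for all } l\ne m\iff\phi^m=s_i\phi. \]
Let $[\psi,g]$, with $\psi\in\D$, belong to the panel. Comparing the eigenvalues of the centers block by block, we get $\psi\in\{\phi,\phi^m\}$ and $g(q)=f(q)$. In case (i), this forces $g=f$. In case (ii), it forces $\psi=\phi$ and $g\sim_if$. Conversely, all the listed flags belong to the panel, by Lemma \ref{faces}(c).

The map that sends a flag of $Q$ to its representative in $\D$ takes adjacent flags to adjacent or equal flags. So $\D$ is connected. Finally, let $\Sigma_0$ be generated by the $s_i$ that occur in (ii). Then $\Sigma_0\D$ is closed under adjacency, so it contains all flags. Hence $\Sigma_0=\Sigma_V$, and every $i\in N$ occurs.
\end{proof}

The panels with two elements will recover $Q$, and the infinite ones will recover $\F(V_+)$. This separation resembles the one used for weak buildings in \cite{scharlau}.

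\begin{theorem}\label{lattice spectral}
Let $Q$ and $Q'$ be permutation invariant proper polyhedral cones, with $n\ge4$. Then
\[ \F(K)\cong\F(K')\quad\Longleftrightarrow\quad\F(Q)\cong\F(Q')\ \text{ and }\ \F(V_+)\cong\F(V'_+). \]
\end{theorem}

\begin{proof}
Let $\theta:\F(K)\to\F(K')$ be an isomorphism. Then $n=n'$, and $\theta$ maps panels in position $m$ onto panels in position $m$. The following three claims use only $n\ge3$.

\smallskip\noindent{\it Claim 1: There are bijections $\alpha:\D\to\D'$ and $\pi:N\to N'$, and a bijection $\tau$ of frames, such that}
\[ \theta[\phi,f]=[\alpha\phi,\tau f]\quad(\phi\in\D),\qquad f\sim_ig\iff\tau f\sim_{\pi(i)}\tau g. \]

Join two flags of $K$ when they form a panel with two elements. By Lemma \ref{panels}, the components of this graph are the sets $\{[\phi,f]:\phi\in\D\}$. So $\theta[\phi,f]=[\alpha_f\phi,\tau f]$, where $\tau$ is a bijection of frames and each $\alpha_f:\D\to\D'$ is a bijection preserving adjacency in every position.

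Suppose that $f\sim_ig$, and choose $\phi\in\D$ and $m$ with $\phi^m=s_i\phi$. The flags $[\phi,f]$ and $[\phi,g]$ lie in one infinite panel. So do their images, whence $\alpha_f\phi=\alpha_g\phi$. Since $\D$ is connected, $\alpha_f=\alpha_g$. Since the relations $\sim_i$ connect all frames, $\alpha_f$ is a single map $\alpha$.

For the same $\phi$ and $m$, we have $(\alpha\phi)^m=s_{i'}\alpha\phi$ for some $i'\in N'$. By Lemma \ref{panels}(ii), $\tau$ maps every class of $\sim_i$ onto a class of $\sim_{i'}$. Hence $i'=\pi(i)$ depends only on $i$. Applying this to $\theta^{-1}$ shows that $\pi$ is bijective.

\smallskip\noindent{\it Claim 2: $\F(V_+)\cong\F(V'_+)$, and $s_i\mapsto s_{\pi(i)}$ extends to an isomorphism $\pi:\Sigma_V\to\Sigma_{V'}$.}

For distinct $i,j\in N$, the relations $\sim_i$ and $\sim_j$ commute if $|i-j|>1$. If $|i-j|=1$, they describe changing the point and changing the line of a flag in a projective plane, and they do not commute. So $\pi$ maps each maximal run of consecutive indices in $N$ onto such a run in $N'$, preserving or reversing its order. These runs correspond to the summands of rank at least two. This gives the isomorphism $\Sigma_V\to\Sigma_{V'}$.

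For $i\in N$, two frames have the same $i$th partial sum exactly when they are connected by the relations $\sim_j$ with $j\ne i$. Two nontrivial idempotents of a simple summand are comparable exactly when they are partial sums of one frame. So $\tau$ induces an isomorphism or an anti-isomorphism between the idempotent lattices of corresponding summands. These lattices are self-dual, so they are isomorphic in either case. As $n=n'$, the numbers of summands of rank one also agree. Now apply (J4).

\smallskip\noindent{\it Claim 3: $\alpha$ extends to an isomorphism $\F(Q)\to\F(Q')$ with $\alpha\sigma=\pi(\sigma)\alpha$ for all $\sigma\in\Sigma_V$.}

Put $\alpha(\sigma\phi)=\pi(\sigma)\alpha\phi$ for $\sigma\in\Sigma_V$ and $\phi\in\D$. This is a bijection between the flags of $Q$ and those of $Q'$. If $\phi,\phi^m\in\D$, then $\alpha(\phi^m)=(\alpha\phi)^m$ by construction. If $\phi\in\D$ and $\phi^m=s_i\phi$ with $i\in N$, then $\alpha(\phi^m)=s_{\pi(i)}\alpha\phi=(\alpha\phi)^m$ by the definition of $\pi$. So $\alpha$ commutes with all the maps $\phi\mapsto\phi^m$. This proves the claim, and with it the forward implication.

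\smallskip
For the converse, number the summands so that there are lattice isomorphisms $\mathcal P_j\to\mathcal P'_j$; this is possible by (J4). Acting on maximal chains, they give a bijection $\tau$ of frames. By Theorem \ref{lattice Q}(a), there is an equivariant isomorphism $\alpha:\F(Q)\to\F(Q')$. By (\ref{lift}), replacing $Q'$ by $A_0(Q')$ replaces $K'$ by an isomorphic cone. So we may assume that $\alpha$ is direct.

Call a face $F$ {\it sorted} if $p(F)$ is weakly decreasing on blocks. Every face of $K$ is $[F,f]$ for some sorted $F$. For such $F$, define
\begin{equation}\label{theta}
\theta[F,f]=[\alpha F,\tau f].
\end{equation}
Let $F$ and $F'$ be sorted. By Lemma \ref{faces}(c), $[F,f]=[F',g]$ holds exactly when $F=F'$ and the frames $f,g$ have the same $i$th partial sum for every $i\in N$ with $p(F)_i>p(F)_{i+1}$. The maps $\alpha$ and $\tau$ and their inverses preserve this condition. So $\theta$ is a well-defined bijection. Any two comparable faces lie in a flag, apart from the trivial faces, so they can be written as $[F,f]\subseteq[F',f]$ with $F\subseteq F'$ both sorted. Hence $\theta$ and $\theta^{-1}$ preserve inclusion.
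\end{proof}

By (J4), the condition $\F(V_+)\cong\F(V'_+)$ says that $V$ and $V'$ have the same simple summands, except for the dimensions of those of rank two. Also, $\F(Q)$ shows whether $Q$ is isomorphic to $\Rnp$. With Item (3) and Lemma \ref{lyapunov}, we obtain the following.

\begin{corollary}
Let $n\ge4$, and suppose that $V$ has no simple summand of rank two. If $\F(K)\cong\F(K')$, then the algebras $V$ and $V'$ are isomorphic, and $\beta(K)=\beta(K')$.
\end{corollary}

\begin{corollary}\label{chow}
Let $V$ be simple of rank $n\ge3$. Then $\Aut\F(V_+)$, the collineation group of the projective space of $V$, is a subgroup of $\Aut\F(K)$ of index $|C(Q)|\le2$.
\end{corollary}

\begin{proof}
By Claims 1 and 2 of the last proof, an automorphism $\theta$ of $\F(K)$ determines a permutation $\pi$ of $\{1,\dots,n-1\}$, which is the identity or the reversal. The map $\theta\mapsto\pi$ is a homomorphism.

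If $\pi$ is the identity, then $\tau$ comes from a collineation. Also $\alpha$ is equivariant and preserves $\D$, so it is the identity by Lemma \ref{direct}. Conversely, every collineation acts on $\F(K)$ by (\ref{theta}), with $\alpha$ the identity. So the kernel is $\Aut\F(V_+)$.

If $\pi$ is the reversal, and $w_0\in\Sigma_n$ reverses the coordinates, then $w_0\alpha$ is equivariant and not direct. Conversely, let $\zeta\ne1$ belong to $C(Q)$. Then $A_0\zeta:\F(Q)\to\F(A_0(Q))$ is direct. Apply (\ref{theta}) to it, with $\tau$ the identity, and follow with $L_{A_0}$. This gives the automorphism $[\phi,f]\mapsto[\zeta\phi,f]$ of $\F(K)$. Since $\zeta\D=w_0\D$, its permutation $\pi$ is the reversal.
\end{proof}

\noindent{\bf Remarks.} For irreducible $Q$ and simple $V$, the linear automorphism group of $K$ is compact modulo scalars, by Proposition \ref{restriction}. Nevertheless, the whole automorphism group of $V_+$ acts on the faces of $K$. If $Q$ is generated by the vectors with $m$ ones and $n-m$ zeros, the extreme rays of $K$ form a Grassmannian, and Corollary \ref{chow} is a lattice form of Chow's theorem \cite{chow}.

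\section{Two counterexamples}

We first show that both versions of (\ref{main}) fail for $n=3$.

\begin{proposition}
There are isomorphic permutation invariant proper polyhedral cones in $\R^3$ whose spectral cones, in any simple algebra of rank three, have nonisomorphic face lattices.
\end{proposition}

\begin{proof}
With $e_1,e_2,e_3$ the coordinate vectors, let
\[ Q=\cone\{\one+e_i-e_j:i\ne j\},\qquad Q'=\cone\{\one\pm(3e_i-\one):i=1,2,3\}. \]
Both are cones over regular hexagons, so they are isomorphic. If $\F(K)\cong\F(K')$, then Claim 3 in the proof of Theorem \ref{lattice spectral} gives an isomorphism $\F(Q)\to\F(Q')$ that maps $\Sigma_3$-orbits onto $\Sigma_3$-orbits. But the extreme rays of $Q$ form one orbit, while those of $Q'$ form two.
\end{proof}

Next, we show that polyhedrality cannot be dropped from Theorems \ref{linear Q} and \ref{linear spectral}.

\begin{proposition}
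For every $n\ge3$, there are isomorphic permutation invariant proper cones in $\Rn$ whose spectral cones, in any simple algebra of rank $n$, are not isomorphic.
\end{proposition}

\begin{proof}
Let $\mathcal C$ be a circular cone with axis $\one$. Its interior rays form the hyperbolic space $\mathbb H^{n-1}$, with distance $d$. We take closures in the ball of all rays of $\mathcal C$. The group $\Sigma_n$ acts as a reflection group fixing the ray $o$ of $\one$. Let $D$ and $D^-$ be opposite closed chambers of this group.

Choose a geodesic through $o$ with one endpoint $\xi$ interior to $\overline D$. Its other endpoint is interior to $\overline{D^-}$. Choose disjoint open half-spaces $H$ and $H_1$ whose closures are interior to $\overline D$ and avoid $\xi$. Let $g\in\Aut(\mathcal C)$ be the translation along the geodesic by a distance $t$ towards $\xi$. The closure of $(\mathbb H^{n-1}\setminus D)\cup H\cup H_1$ avoids $\xi$, so for large $t$ it is interior to $g\overline{D^-}$. Fix such a $t$ for which also $d(go,H)>d(o,H)$.

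The boundaries of $D$ and $gD^-$ are disjoint. So the polyhedron $P=D\cap gD^-$ has only the dihedral angles $\pi/2$ and $\pi/3$. It contains $o$, $go$, $H$ and $H_1$. A polyhedron whose dihedral angles are submultiples of $\pi$ is a fundamental chamber of the discrete group generated by the reflections in its walls \cite{vinberg}. Here that group is $\Lambda=\langle\Sigma_n,\,g\Sigma_ng^{-1}\rangle$. Folding a segment into $P$ shows that $d(x,\gamma y)\ge d(x,y)$ for $x,y\in P$ and $\gamma\in\Lambda$. Hence $\Omega=\bigcup_{\gamma\in\Lambda}\gamma H$ satisfies
\begin{equation}\label{distance}
d(o,g^{-1}\Omega)=d(go,H)>d(o,H)=d(o,\Omega).
\end{equation}
Let $Q$ be the closed cone over the convex set $\mathbb H^{n-1}\setminus\Omega$, and let $Q'=g^{-1}(Q)$. These are isomorphic permutation invariant proper cones.

Since $H_1$ avoids $\Omega$, the boundary of $Q$ contains an open piece of the quadric $\partial\mathcal C$. The boundaries of $Q$ and $Q'$ lie in the union of $\partial\mathcal C$ and countably many hyperplanes. A hyperplane, or a different quadric, meets $\partial\mathcal C$ in a null set. So any isomorphism of $Q$ onto $Q$ or $Q'$ preserves $\mathcal C$, and induces an isometry of $\mathbb H^{n-1}$.

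A connected group of isometries that preserves $\Omega$ preserves each component $\gamma H$, and so fixes its unit normal vector. The normals of the half-spaces $\sigma H$, $\sigma\in\Sigma_n$, span $\Rn$, because they are neither parallel nor orthogonal to $\one$. So such a group is trivial, and $\beta(Q)=\beta(Q')=1$.

If the spectral cones were isomorphic, Proposition \ref{restriction} would give an isotone map of $Q$ onto $Q'$. It would induce an isometry that fixes $o$ and maps $\Omega$ onto $g^{-1}\Omega$. This contradicts (\ref{distance}).
\end{proof}

\end{document}
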